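# On the Number of Bits Leaked by a Symmetric Interference Channel at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*— Two users share a symmetric Gaussian interference channel, and an eavesdropper observes the noiseless sum of their codewords. Each user may leak $L$ bits per channel use, with any encoder randomness counted against $L$. For every $L$ and every interference exponent $\alpha$, we determine the symmetric generalized degrees of freedom, both for typical cross gains and for the worst ones. For typical gains, the least leakage that costs no degrees of freedom is half a bit if $\alpha\le 1/2$ or $\alpha\ge1$, is $\alpha/(2-2\alpha)$ bits if $1/2\le\alpha\le2/3$, and is exactly one bit if $2/3\le\alpha<1$. The converse assumes no code structure. Lattice codes with a possibly fractional number of layers attain it.

## I. INTRODUCTION

Wyner's wiretap code [2] protects a message with dummy randomness, whose rate is the amount of information that the eavesdropper has about the codeword. In a network, structured codes can keep this amount bounded while the rates grow. Agrawal and Vishwanath [1] studied an interference channel whose eavesdropper hears the sum of two codewords. They gave lattice codes leaking at most one bit per user under very strong and weak interference, and argued that layered codes [8] do the same in between.

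He and Yener [3] also obtained a one-bit bound for nested lattices, and applied it layer by layer. Vatedka, Kashyap and Thangaraj [4] obtained strong and perfect secrecy against an observer of the sum. These are achievability results. Converses for secure degrees of freedom, such as [5], [6], cannot see a bounded leakage. To our knowledge, it has not been asked how much leakage the interference itself forces.

We answer this question at high SNR, for a noiseless eavesdropper and for encoders that are deterministic or are charged for their randomness. The answer can be read as a count of lattice layers at half a bit each, although the converse covers unstructured codes too. For typical gains, the one bit of [1] preserves the degrees of freedom in every regime. It is necessary precisely when $2/3\le\alpha<1$, where $\alpha=\log\mathrm{INR}/\log\mathrm{SNR}$. For gains with unfavorable arithmetic, one bit is not enough.

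The converse rests on a bound for the entropy of $pX+qY$ in terms of that of $X+Y$. Bounds of this kind are due to Bukh [11] for sets and to Wu, Shamai and Verdú [12] for entropy. Their use on interference channels goes back to Etkin and Ordentlich [10]. Here the leading constant matters, and we prove the version that we need. On the coding side, the closest work is the lattice Han–Kobayashi scheme of Ordentlich, Erez and Nazer [9].

Section II defines the problem. Section III contains the results and their proofs, apart from the entropy bound, which is proved in Section IV. Section V discusses layering, and Section VI concludes.

## II. SYSTEM MODEL

Logarithms are binary, $\log^+=\max\{\log,0\}$, and $h$ is differential entropy. The letter $G$ denotes a standard Gaussian vector independent of everything else. For finite-valued random vectors $U,V$, the Ruzsa distance is

$$\rho(U,V)=H(U'-V')-\tfrac12H(U)-\tfrac12H(V),$$

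where $U',V'$ are independent copies of $U,V$.

Over $n$ channel uses, the legitimate receivers observe

$$Y_1=X_1+aX_2+N_1,\qquad Y_2=X_2+aX_1+N_2. \tag{1}$$

Here $a\ne0$ is real, $N_i$ is standard Gaussian, and $\mathbb E\|X_i\|^2\le nP$. As in [1], secrecy must hold however small the eavesdropper's noise is, so we give the eavesdropper

$$Z=X_1+X_2. \tag{2}$$

The messages $W_1,W_2$ are independent and uniform, each on at least $2^{nR}$ values. The encoders act independently, and each $X_i$ takes finitely many values. We require vanishing error probabilities and

$$\limsup_{n\to\infty}\tfrac1n\big[I(W_i;Z)+H(X_i|W_i)\big]\le L,\qquad i=1,2. \tag{3}$$

Let $C(a,P,L)$ be the supremum of the achievable $R$. For deterministic encoders and $L=1$, condition (3) is the 1-bit secrecy of [1]. The second term is included because binning exchanges leakage for randomness at a bounded cost in rate, which degrees of freedom would not register.

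By time sharing, $C$ is concave and nondecreasing in $L$. We *symmetrize* a code by following it with a copy in which the users exchange roles. This averages the two users' rates and the two quantities in (3).

We consider sequences $(a,P)$ with

$$P\to\infty,\qquad \log(a^2P)/\log P\to\alpha\in[0,\infty), \tag{4}$$

and write $T=\frac12\log P$. Without a secrecy constraint, the symmetric capacity is $(d(\alpha)+o(1))T$, where $d(\alpha)$ is the W-curve of Etkin, Tse and Wang [7], listed in Table I.

## III. MAIN RESULTS

Define

$$d_+(\alpha,L)=\begin{cases}\min\{d(\alpha),\ L,\ \frac\alpha2+(1-\alpha)L\}, & \frac12<\alpha<1,\\[2pt] \min\{1,2L\}\,d(\alpha), &\text{otherwise,}\end{cases}$$

$$d_-(\alpha,L)=\min\{d(\alpha),\ 2L,\ 2L|1-\alpha|\}.$$

*Theorem 1:* Fix $\alpha\ge0$ and $L\ge0$.

1. Along any sequence (4), every limit point of $C(a,P,L)/T$ lies between $d_-(\alpha,L)$ and $d_+(\alpha,L)$.
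2. (Typical gains.) Let $P=4^j$ and $a=gP^{(\alpha-1)/2}$, $j=1,2,\dots$. For almost every real $g$, the ratio tends to $d_+(\alpha,L)$.
3. (Worst gains.) If $a$ or $1/a$ is an integer throughout the sequence, the ratio tends to $d_-(\alpha,L)$.

**Table I.** The least $L$ that retains $d(\alpha)$, according to Theorem 1.

| $\alpha$ | $d(\alpha)$ | Typical gains | Worst gains |
|---|---|---|---|
| $[0,\frac12]$ | $1-\alpha$ | $\frac12$ | $\frac12$ |
| $[\frac12,\frac23]$ | $\alpha$ | $\frac{\alpha}{2(1-\alpha)}$ | $\frac{\alpha}{2(1-\alpha)}$ |
| $[\frac23,1)$ | $1-\frac\alpha2$ | $1$ | $\frac{2-\alpha}{4(1-\alpha)}$ |
| $1$ | $\frac12$ | $\frac12$ | no finite $L$ |
| $(1,2]$ | $\frac\alpha2$ | $\frac12$ | $\frac{\alpha}{4(\alpha-1)}$ |
| $[2,\infty)$ | $1$ | $\frac12$ | $\frac12$ |

The proof uses six lemmas. The first is proved in Section IV.

*Lemma 1:* For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. For every $n$, all finite-valued $X,Y\in\mathbb R^n$, and all nonzero integers $p,q$,

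$$\rho(pX,-qY)\le\big((2+\epsilon)\log\max\{|p|,|q|\}+c_\epsilon\big)\,\rho(X,-Y).$$

For Lemmas 2–4, take a sequence of symmetrized codes of rate $R$ satisfying (3). We drop terms $o(n)$, and implied constants depend only on $\epsilon$ and $L$. Fano's inequality and (3) give

$$H(X_1)=H(X_2)\ge nR,\qquad H(X_i|Y_i)\le nL,\qquad I(X_i;Z)\le nL. \tag{5}$$

In particular $\rho(X_1,-X_2)=I(X_1;Z)\le nL$. Put

$$F(\sigma)=\tfrac1n I(X_i;X_i+\sigma G),\qquad F(\infty)=0.$$

By symmetrization, $F$ does not depend on $i$.

*Lemma 2:* For all $\sigma>0$,

$$F(\sigma)\le 2L\log^+(\sqrt P/\sigma)+L+\tfrac12.$$

Proof: Let $\tilde Z=(X_1+\sigma G_1)+(X_2+\sigma G_2)$. The entropy power inequality gives

$$h(\tilde Z)\ge nF(\sigma)+\tfrac n2\log(4\pi e\sigma^2).$$

On the other hand, by data processing,

$$h(\tilde Z)=I(X_1;\tilde Z)+h(X_2+\sqrt2\sigma G)\le nL+nF(\sqrt2\sigma)+\tfrac n2\log(4\pi e\sigma^2).$$

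Thus $F(\sigma)\le F(\sqrt2\sigma)+L$. Iterate until the argument is at least $\sqrt P$, where $F\le\frac12$. ∎

*Lemma 3:* For all integers $p\neq0$ and $q$,

$$C(a,P,L)\le(2+\epsilon)L\log\max\{|p|,|q|,\sqrt P\,|aq-p|\}+O(1).$$

Proof: Put $k=\max\{|p|,|q|\}$, $\theta=aq-p$ and $A=qX_1+pX_2$. Since $X_1$ and $A$ determine $X_2$,

$$2H(X_1)=H(A)+H(X_1|A)\le H(A)+I(X_1;Y_1|A)+H(X_1|Y_1).$$

Lemma 1 gives $H(A)\le H(X_1)+(2+\epsilon)nL\log k+O(n)$, which is trivial if $q=0$. Hence

$$nR\le(2+\epsilon)nL\log k+I(X_1;Y_1|A)+O(n). \tag{6}$$

Now

$$Y_1=\frac apA-\frac\theta pX_1+N_1=\frac1qA+\frac\theta qX_2+N_1, \tag{7}$$

where the second form requires $q\ne0$. Use the form whose denominator has absolute value $k$. It gives

$$I(X_1;Y_1|A)\le h(Y_1|A)-h(N_1)\le nF(k/|\theta|).$$

Lemma 2 completes the proof. ∎

*Lemma 4:* If $|a|\le1$ and $a^4P\ge1$, then

$$2C(a,P,L)\le(2+\epsilon)L\log\frac1{|a|}+\frac12\log(1+2a^2P)+O(1).$$

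Proof: Let $V_1=X_1+G/|a|$. Since $a^{-2}\le a^2P$, we can add independent Gaussian noise to $V_1$ to obtain $V_2$, whose total noise variance is $a^2P$. The information that $X_1$ carries between these two scales is

$$\Phi=I(X_1;V_1|V_2)=nF(1/|a|)-nF(|a|\sqrt P).$$

We bound $R$ twice, with $\Phi$ entering with opposite signs.

First use (6) with $p=1$ and $q$ an integer nearest to $1/a$. Then $|\theta|\le|a|/2$ and $\frac12\le|aq|\le2$. By the first form in (7) and data processing,

$$I(X_1;Y_1|A)\le I(X_1;V_1|A)=I(X_1;V_2|A)+I(X_1;V_1|V_2,A).$$

The last term is at most $\Phi$, because $A-X_1-(V_1,V_2)$ is a Markov chain. Also $X_1=(A-X_2)/q$, so

$$I(X_1;V_2|A)\le\tfrac n2\log\big(1+(aq)^{-2}\big)\le\tfrac n2\log5.$$

Therefore

$$nR\le(2+\epsilon)nL\log(1/|a|)+\Phi+O(n). \tag{8}$$

Second, $Y_1-V_2$ has power at most $1+2a^2P$. Hence

$$\begin{aligned}I(X_1;Y_1)&=I(X_1,X_2;Y_1)-nF(1/|a|)\\&\le I(X_1;V_2)+h(Y_1-V_2)-h(N_1)-nF(1/|a|)\\&\le\tfrac n2\log(1+2a^2P)-\Phi.\end{aligned}$$

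By (5), $nR\le I(X_1;Y_1)+nL$. Adding this to (8) cancels $\Phi$. ∎

We turn to coding. The code has a common layer of rank $rn$, with $r\ge1$, and a private layer of rank $\delta n$, with $0\le\delta\le1$. Only $n$ coordinates of the common lattice point are transmitted, so its codebook is a cut-and-project set [19]. Put $P'=\min\{P/4,a^{-2}\}$ and

$$(w_1,w_2,w_3)=(\delta,\,1-\delta,\,r-1),\qquad(\gamma_1,\gamma_2,\gamma_3)=\Big(\frac{P/4}{1+(1+a^2)P'},\,\frac P4,\,0\Big).$$

Define

$$\begin{aligned}\psi(u,v)&=\tfrac12\sum_jw_j\log\big(u^2+v^2+\gamma_j(u+av)^2\big),\\R_c&=\min\Big\{\tfrac14\sum_jw_j\log\big(1+(1+a^2)\gamma_j\big),\ \min_{(u,v)\in\mathbb Z^2\setminus\{0\}}\psi(u,v)\Big\},\\R_p&=\tfrac\delta2\log\Big(1+\frac{P'}{1+a^2P'}\Big).\end{aligned}$$

*Lemma 5:* Deterministic encoders give

$$C\big(a,P,\tfrac{r+\delta}2\big)\ge R_c+R_p,\qquad C\big(a,P,\tfrac\delta2\big)\ge R_p.$$

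Proof: We prove the first claim. The second follows by deleting the common layer.

*Ensemble.* Let $n_1=\lfloor\delta n\rfloor$, $n_2=n-n_1$ and $n_3=\lfloor(r-1)n\rfloor$. Blocks of weight zero are omitted. Let $\mathcal B_m\subset\mathbb R^m$ be the ball of radius $\sqrt m$. Its volume is at most $(2\pi e)^{m/2}$, and is within a factor $2^{o(m)}$ of that value.

Choose independently $\xi_i=(\xi_{i1},\xi_{i2},\xi_{i3})$ uniform on $\mathcal S=\mathcal B_{n_1}\times\mathcal B_{n_2}\times\mathcal B_{n_3}$, and $\zeta_i$ uniform on $\mathcal B_{n_1}$. User $i$ sends

$$X_i=\big(\tfrac12\sqrt P\,\xi_{i1}+\sqrt{P'}\,\zeta_i,\ \ \tfrac12\sqrt P\,\xi_{i2}\big),$$

which satisfies $\|X_i\|^2\le nP$.

Independently choose Haar-random lattices $\Lambda$ and $\Lambda'$, of covolumes $\mathrm{vol}(\mathcal S)2^{-n(R_c-\epsilon)}$ and $\mathrm{vol}(\mathcal B_{n_1})2^{-n(R_p-\epsilon)}$. Put $\omega_i=(\xi_i,\zeta_i)$ and $\Omega_i=\omega_i\bmod(\Lambda\times\Lambda')$. A code is a realization of $(\Lambda,\Lambda',\Omega_1,\Omega_2)$. Given the code, $\omega_1,\omega_2$ are independent and uniform on finite sets, and we take them as the messages.

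The density of $\Omega_i$ is proportional to the size of the message set. Hence that size is less than $2^{n(R_c+R_p-3\epsilon)}$ with probability at most $2^{-\epsilon n}$.

*Leakage.* Fix the lattices. A bounded vector $\omega$ with bounded density and residue $\Omega$ satisfies $H(\omega|\Omega)=h(\omega)-h(\Omega)$. Therefore

$$\begin{aligned}I(\omega_1;\omega_1+\omega_2|\Omega_1,\Omega_2)&\le H(\omega_1+\omega_2|\Omega_1+\Omega_2)-H(\omega_2|\Omega_2)\\&\le h(\omega_1+\omega_2)-h(\omega_2)\\&\le\tfrac12(r+\delta)n+o(n).\end{aligned} \tag{9}$$

The second step uses $h(\Omega_1+\Omega_2)\ge h(\Omega_2)$ on the torus. The third uses the Gaussian bound on entropy. Since $Z$ is a function of $\omega_1+\omega_2$, (9) bounds the mean leakage of each user.

*Decoding.* After scaling, Receiver 1 sees in block $j$

$$y_j=\sqrt{\gamma_j}\,(\xi_{1j}+a\xi_{2j})+z_j,$$

where $z_1$ includes the private signals. For the untransmitted block, set $y_3=z_3=(1,\dots,1)$. Let $M_j$ be the $3\times n_j$ matrix with rows $\xi_{1j},\xi_{2j},z_j$. Fix $\eta>0$. With probability tending to one, all eigenvalues of each $M_jM_j^{\mathsf T}/n_j$ are within $\eta$ of 1. Condition on signals and noises for which this holds. The lattices remain Haar-random.

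The receiver seeks a pair in the two cosets of $\Lambda$ whose corresponding matrices have squared Frobenius norms at most $3(1+\eta)n_j$. The true pair qualifies. A competitor $(\xi_1+\lambda_1,\xi_2+\lambda_2)$ has matrices

$$M_j+J_j\begin{pmatrix}\lambda_{1j}\\\lambda_{2j}\end{pmatrix},\qquad J_j=\begin{pmatrix}1&0\\0&1\\-\sqrt{\gamma_j}&-a\sqrt{\gamma_j}\end{pmatrix}.$$

Let $J$ be any $3\times m$ matrix of rank $m\in\{1,2\}$, and let $\Pi$ project onto its column space. Then $\|M_j+JQ\|^2\le3(1+\eta)n_j$ implies $\|\Pi M_j+JQ\|^2\le m(1+5\eta)n_j$. The set of such $m\times n_j$ matrices $Q$ thus has volume at most

$$\big[(2\pi e(1+5\eta))^m/\det J^{\mathsf T}J\big]^{n_j/2}. \tag{10}$$

We use the mean value theorems of Siegel and Rogers [15], [16]. For a Haar-random lattice of covolume $V$ and dimension at least 3, the expected number of nonzero points in a Borel set is its volume divided by $V$. The expected number of linearly independent pairs in a Borel set of pairs is its volume divided by $V^2$.

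As in [17], we sort the competitors by rank. We have $\det J_j^{\mathsf T}J_j=1+(1+a^2)\gamma_j$. By (10) and the first term of $R_c$, the expected number of competitors with independent $\lambda_1,\lambda_2$ is at most $2^{-2\epsilon n+O(\eta n)+o(n)}$.

Every other competitor has $(\lambda_1,\lambda_2)=(u\lambda,v\lambda)$ with $\lambda\in\Lambda\setminus\{0\}$ and $(u,v)\in\mathbb Z^2\setminus\{0\}$. Apply (10) with $J=J_j(u,v)^{\mathsf T}$. The expected number of these competitors is at most

$$2^{n(R_c-\epsilon)+O(\eta n)+o(n)}\sum_{(u,v)\ne0}2^{-(n-o(n))\psi(u,v)},$$

with $o(n)$ uniform in $(u,v)$. Since $\psi\ge R_c$ and $\psi\ge\frac12\log(u^2+v^2)$, the sum is at most

$$2^{-nR_c+o(n)}\sum_{(u,v)\ne0}(u^2+v^2)^{-3/2}=2^{-nR_c+o(n)}.$$

Both expectations tend to zero if $\eta$ is small.

The receiver then subtracts the common signals. After scaling, it sees $\sqrt{\gamma'}\zeta_1+z'$, with $\gamma'=P'/(1+a^2P')$. The same count for $\Lambda'$, with two rows and $J=(1,-\sqrt{\gamma'})^{\mathsf T}$, shows that it decodes $\zeta_1$. Receiver 2 is symmetric.

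With probability $1-o(1)$, then, the code has large message sets and small error. Leakage is nonnegative, so by (9) one such code has total leakage at most $(r+\delta)n+o(n)$. Symmetrize it and let $\epsilon\to0$. ∎

The last lemma is a Borel–Cantelli estimate of the kind used in [9], [18].

*Lemma 6:* Let $s>0$ and $c=\frac12(s+\max\{\alpha-1,0\})\le s$. For almost every $g$, with $a=g2^{(\alpha-1)j}$,

$$\min_{u,v\in\mathbb Z\setminus\{0\}}\log\max\{|u|,|v|,2^{sj}|u+av|\}\ge cj-o(j).$$

Proof: Restrict $|g|$ to a compact subinterval of $(0,\infty)$. Put $a_0=2^{(\alpha-1)j}$, $K=2^{(c-\epsilon)j}$ and $w=K2^{-sj}$, so that $w\to0$. If $0<|u|,|v|\le K$ and $|u+av|\le w\le\frac12$, then $|u|$ is comparable to $a_0|v|$. There are thus $O(K/\max\{1,a_0\})$ choices of $v$, and $O(a_0|v|)$ choices of $u$ for each. Each pair confines $g$ to an interval of length $2w/(a_0|v|)$. The total measure is $O(Kw/\max\{1,a_0\})=O(4^{-\epsilon j})$, which is summable. ∎

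We record one consequence of Lemma 3. The form $p^2+q^2+P(aq-p)^2$ has determinant $1+(1+a^2)P$. By Minkowski's theorem, some nonzero integer pair satisfies

$$\log\max\{|p|,|q|,\sqrt P|aq-p|\}\le\tfrac12\max\{1,\alpha\}T+o(T).$$

If $p=0$, the left side is at least $\alpha T-o(T)$. So for $\alpha>\frac12$ we eventually have $p\neq0$, and

$$\limsup C/T\le L\max\{1,\alpha\}\qquad(\alpha>\tfrac12). \tag{11}$$

Lemma 3 with $(p,q)=(1,0)$ also gives $\limsup C/T\le2L$. If $a$ or $1/a$ is an integer, the choice $(a,1)$ or $(1,1/a)$ gives $\limsup C/T\le2L|1-\alpha|$. Since always $\limsup C/T\le d(\alpha)$, part 3 of Theorem 1 follows from part 1.

We now prove parts 1 and 2 in each regime. In Subsections A–C, rates are divided by $T$ and terms $o(1)$ are omitted.

### A. Strong and Very Strong Interference Channels

Let $\alpha\ge1$. The bounds $d(\alpha)$, $2L$ and (11) together equal $d_+$.

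For achievability take $\delta=0$. The first term of $R_c$ is $\alpha/2$. If $v=0$, then $\psi\ge1$. If $v\ne0$, there are two cases:

- $|u+av|\ge|a|/2$, which gives $\psi\ge\alpha$;
- $|u|\ge|a|/2$, which gives $\psi\ge r(\alpha-1)$.

For $\alpha>1$, the choice $r=\max\{1,\alpha/(2\alpha-2)\}$ therefore achieves $d(\alpha)$ with $L=r/2$. Time sharing with silence gives $d_-$. For $\alpha=1$ we have $d_-=0$.

If $\alpha\ge2$, then $d_-=d_+$. If $1\le\alpha<2$ and the gain is typical, Lemma 6 with $s=1$ shows that $r=1$ already achieves $\alpha/2$. Time sharing gives $d_+$.

### B. Weak Interference Channels

Let $\alpha\le\frac12$. In Lemma 3, take $p=1$ and $q$ nearest to $1/a$, so that $|aq-p|\le|a|/2$. This gives the upper bound $2L\max\{1-\alpha,\alpha\}=2L(1-\alpha)$.

The private layer alone, with $\delta=1$, achieves $1-\alpha$ with $L=\frac12$. With time sharing, the limit is $d_-=d_+$ for all gains.

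### C. Intermediate Interference Channels

Let $\frac12<\alpha<1$ and $\beta=1-\alpha$. Inequality (11) gives the upper bound $L$, and Lemma 4 gives $\frac\alpha2+\beta L$. Together with $d(\alpha)$, these equal $d_+$.

In Lemma 5 we now have $R_p=\delta\beta$, $\frac12\log\gamma_1=\alpha$ and $\frac12\log\gamma_2=1$. The first term of $R_c$ is $(1-\delta\beta)/2$. Every nonzero pair $(u,v)$ falls into one of three cases:

- $u=0$, which gives $\psi\ge\alpha-\delta\beta$;
- $|u+av|\ge\frac12$, which gives $\psi\ge1-\delta\beta$;
- $|v|\ge1/(2|a|)$, which gives $\psi\ge r\beta$.

Hence, for all gains, $L=(r+\delta)/2$ suffices for the rate

$$\min\Big\{\frac{1+\delta\beta}2,\ \alpha,\ (r+\delta)\beta\Big\}. \tag{12}$$

For $\alpha\le\frac23$, take $r=1$ and $\delta=(2\alpha-1)/\beta$. For $\alpha\ge\frac23$, take $r=\alpha/(2\beta)$ and $\delta=1$. In both cases (12) equals $d(\alpha)$, and $L=d(\alpha)/(2\beta)$. Time sharing gives $d_-$.

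For typical gains it remains to reach the corners of the concave, piecewise linear function $d_+(\alpha,\cdot)$. With $r=1$ and $\delta=0$, Lemma 6 for $s=1$ gives $\psi\ge\frac12$ whenever $uv\ne0$. Pairs with $uv=0$ are covered by the first two cases above. This achieves rate $\frac12$ at $L=\frac12$.

If $\alpha\le\frac23$, the remaining corner was reached in (12). If $\alpha\ge\frac23$, take $r=\delta=1$ and apply Lemma 6 with $s=\alpha$. Then $R_c\ge\min\{\alpha/2,2\alpha-1\}=\alpha/2$, so we achieve $\alpha/2+\beta=d(\alpha)$ at $L=1$. This completes the proof of Theorem 1. ∎

### D. Channels with a Fixed Cross Gain

A fixed gain has $\alpha=1$, and the same lemmas describe its dependence on arithmetic. The irrationality exponent $\mu(a)\in[2,\infty]$ of an irrational $a$ is the supremum of those $\nu$ for which $|a-p/q|<q^{-\nu}$ has infinitely many solutions. It equals 2 for almost every $a$.

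*Theorem 2:* Fix $a\ne0$ and $L\ge0$. If $a$ is rational, then $C(a,P,L)$ is bounded in $P$. If $a$ is irrational, then

$$\liminf_{P\to\infty}\frac{C(a,P,L)}{\frac12\log P}=\min\Big\{\frac12,\ \frac{2L}{\mu(a)}\Big\}.$$

Proof: For $a=p/q$, apply Lemma 3. Now let $a$ be irrational and $1<\nu<\mu(a)$. There are infinitely many pairs with $p\ne0$ and $|aq-p|\le k^{1-\nu}$, where $k=\max\{|p|,|q|\}$. At $\sqrt P=k^\nu$, Lemma 3 gives $C\le(2+\epsilon)LT/\nu+O(1)$. Together with $d(1)=\frac12$, this proves the upper bound.

If $\mu(a)$ is finite, take $\delta=0$ and $r>\mu(a)/2$ in Lemma 5. With $k=\max\{|u|,|v|\}$, the arithmetic–geometric mean inequality gives

$$\psi(u,v)\ge\tfrac T2+\tfrac12\log\big(k^{2r-1}|u+av|\big).$$

The last term is bounded below, by the definition of $\mu(a)$. Thus $C(a,P,r/2)\ge T/2-O(1)$, with a constant depending on $a$ and $r$. Time sharing finishes the proof. ∎

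## IV. PROOF OF THE ENTROPY BOUND

We prove Lemma 1. The idea of passing to a penalized minimizer of Ruzsa distance, and applying the chain rule to it, is taken from Gowers, Green, Manners and Tao [13]. Expanding the coefficients in digits follows [11].

All variables in this section are finite-valued in $\mathbb R^n$. We use the following standard facts [13], [14]. The distance $\rho$ is symmetric and nonnegative, and satisfies the triangle inequality. Also $\rho(cU,cV)=\rho(U,V)$ for $c\ne0$. For independent $U,V,M$,

$$0\le H(U-V)-H(V)\le2\rho(U,V),\qquad|H(U)-H(V)|\le2\rho(U,V),$$

$$H(M+U+V)-H(M+U)\le H(M+V)-H(M). \tag{13}$$

*Lemma 7:* Let $U,A_1,\dots,A_m$ be independent. Suppose that for each $i$, either $\rho(A_i,U)\le D$ or $\rho(-A_i,U)\le D$. Then for all integers $c_i$,

$$H\Big(U+\sum_ic_iA_i\Big)\le H(U)+10D\sum_i|c_i|.$$

Proof: The hypothesis gives $\rho(U,U)\le2D$. Take independent copies $U_0,U_1,U_2$ of $U$, and put $\phi(c)=H(cU_0+U_1)-H(U)$. Let $Q=cU_0+U_1$ and $Q'=\pm U_0-U_1+U_2$. Their sum $(c\pm1)U_0+U_2$ is a function of $(U_0,U_2)$, so

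$$H(Q)+H(Q')\ge H(Q+Q')+H(Q|U_0,U_2)=H(Q+Q')+H(U).$$

By (13), $H(Q')\le H(U)+2\rho(U,U)$. Hence $\phi(c\pm1)\le\phi(c)+4D$. Since $\phi(0)=0$, we obtain $\rho(cU,-U)=\phi(c)\le4|c|D$ for $c\ne0$.

The triangle inequality now gives $\rho(c_iA_i,-U)\le5|c_i|D$ for $c_i\ne0$. Thus $H(U+c_iA_i)-H(U)\le10|c_i|D$, and (13) lets us add these bounds. ∎

*Proof of Lemma 1:* Let $D>\rho(X,-Y)$. Fix an integer $l\ge1$ and put $B=2^l$. The parameter $\eta\in(0,\frac14]$ will be chosen depending only on $l$.

*Step 1: A nearly minimal pair.* Choose $(U,V)$ within $\eta D$ of the infimum of

$$\rho(U,V)+\eta\rho(X,U)+\eta\rho(X,V).$$

The pair $(X,-Y)$ has value at most $(1+3\eta)D$. Therefore

$$\kappa:=\rho(U,V)\le(1+4\eta)D\le2D,\qquad\rho(X,U)\le2D/\eta.$$

Near-minimality and the triangle inequality give, for all $Q,Q'$,

$$\rho(Q,Q')\ge\kappa-\eta\big(3D+\rho(U,Q)+\rho(U,Q')\big). \tag{14}$$

*Step 2: Linear forms remain nearly minimal.* Let $A_1,A_1',\dots,A_m,A_m'$ be independent, with each pair $(A_i,A_i')$ having the marginal laws of $(U,V)$ or of $(-V,-U)$. Let $f_1,\dots,f_m$ be linearly independent integer linear forms in $m$ variables. In this step, implied constants depend only on these forms.

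Let $\kappa_j$ be the average distance between the law of $f_j(A)$ given $f_{<j}(A)$ and the law of $f_j(A')$ given $f_{<j}(A')$. The chain rule gives

$$H(A)=\sum_jH\big(f_j(A)\mid f_{<j}(A)\big), \tag{15}$$

and likewise for $A'$. Since conditioning reduces entropy, it also gives

$$H(A-A')\ge\sum_jH\big(f_j(A)-f_j(A')\mid f_{<j}(A),f_{<j}(A')\big).$$

Consequently $\sum_j\kappa_j\le m\kappa$.

By Lemma 7, an independent copy of $U$ satisfies $H(f_j(A)-U)\le H(U)+O(D)$. So each term in (15) is at most $H(U)+O(D)$. Their sum is at least $mH(U)-O(D)$, so each term is also at least $H(U)-O(D)$. It follows that the conditional laws of $f_j(A)$ are at average distance $O(D)$ from $U$. The same holds for $A'$.

Averaging (14) gives $\kappa_j\ge\kappa-O(\eta D)$ for every $j$. The bound on their sum then gives

$$\kappa_j\le(1+O(\eta))D\quad\text{for every }j. \tag{16}$$

Let $E=(U_1-V_1)-(U_2-V_2)$, formed from independent copies. Then $E$ and $-E$ have the same law. The form $(1,1,-1,-1)$ produces this law both from $(U_1,-V_1,U_2,-V_2)$ and from $(V_1,-U_1,V_2,-U_2)$.

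Every independent list of forms extends to a basis, so (16) has the following consequence. Take linearly independent integer forms in independent copies of $E$, and condition the last form on the others. Two independent instances of this conditional law are at average distance at most $(1+O(\eta))D$. We call this average the *self-distance*.

*Step 3: Dilation by $B$.* Let

$$M=\sum_{c=1}^{B-1}cE_c,$$

where the $E_c$ are independent copies of $E$. For independent copies $M_i$ of $M$, put

$$S_m=M_1+\dots+M_m,\qquad\Delta_m=(M_i-M_1)_{2\le i\le m}.$$

By Step 2, we can choose $\eta=\eta(l)$ so that $E$, $S_m$, and $M_1$ given $\Delta_m$ all have self-distance at most $D'=(1+1/l)D$, for every $m\le B$.

Since $S_m$ is symmetric, its self-distance is $H(S_{2m})-H(S_m)$. Thus

$$H(S_{B+1})\le H(S_{2B})\le H(M)+(l+1)D'.$$

Next, $\Delta_{2m}$ is equivalent to $(\Delta_m,\Delta_m',M_1-M_{m+1})$, where $\Delta_m'$ lists the differences among $M_{m+1},\dots,M_{2m}$. Hence

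$$\begin{aligned}H(M_1|\Delta_{2m})&=2H(M_1|\Delta_m)-H(M_1-M_{m+1}|\Delta_m,\Delta_m')\\&\ge H(M_1|\Delta_m)-D'.\end{aligned}$$

Iterating gives $I(M_1;\Delta_B)\le lD'$. Given $\Delta_B$, the variables $BM_1$ and $S_B$ differ by a constant. Therefore

$$H(BM_1+M_{B+1})\le I(M_1;\Delta_B)+H(S_{B+1})\le H(M)+(2l+1)D'. \tag{17}$$

*Step 4: General coefficients.* Let $k=\max\{|p|,|q|\}$ and $s=1+\lfloor(\log k)/l\rfloor$. Write $p=\sum_{t<s}p_tB^t$ with $|p_t|<B$. With fresh independent copies of $M$, put $Q=\sum_{t<s}B^tM_t$. Apply (13) and (17) to each pair of consecutive terms. This gives

$$H(Q)\le H(M)+(s-1)(2l+1)D'.$$

Let $E,E'$ be independent copies, independent of the $M_t$. The variables $p_tE+M_t$ are conditionally independent given $E$, and they determine $pE+Q$. Hence

$$H(pE+Q)-H(Q)=I(E;pE+Q)\le\sum_{t<s}I(E;p_tE+M_t).$$

If $p_t\ne0$, then $M_t$ contains an independent summand distributed as $p_tE$. So each term is at most $\rho(E,E)\le D'$. The same argument applies to $q$. By (13),

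$$H(pE+qE')\le H(pE+qE'+Q)\le H(M)+s(2l+3)D'.$$

Lemma 7 and $H(E)\ge H(U)$ show that $H(M)-H(E)$ and $\rho(U,E)$ are at most $O_l(D)$. By Step 1 and the symmetry of $E$, so are $\rho(X,E)$ and $\rho(Y,E)$. The triangle inequality gives

$$\begin{aligned}\rho(pX,-qY)&\le\rho(X,E)+\rho(pE,-qE)+\rho(E,Y)\\&\le\Big[\big(2+\tfrac3l\big)\big(1+\tfrac1l\big)\log k+O_l(1)\Big]D.\end{aligned}$$

Choose $l$ large in terms of $\epsilon$, and let $D$ decrease to $\rho(X,-Y)$. ∎

## V. THE NEED FOR MORE THAN ONE LAYER

By (9), the codes of Lemma 5 leak at most half a bit for each unit of lattice rank. Lemma 4 explains why rank $n$ is not enough when $\frac12<\alpha<1$. A code with high rate and small leakage must carry information between the scales $1/|a|$ and $|a|\sqrt P$. That information reaches the other receiver above its noise, and reduces the rate there by the same amount. In this regime, no code with $L=\frac12$ has more degrees of freedom than time division.

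Fractional layers also matter. For $\frac12<\alpha<\frac23$, our code sends a private signal in only part of the block, while one common lattice spans the whole block. It reaches $d(\alpha)$ with less than one bit of leakage.

**A Note on Layered Codes:** Section III-C of [1] asserts a leakage of at most one bit, whatever the number of layers. This cannot hold for all gains and powers. At $a=2$, the rates of the layered codes in [8] grow without bound, whereas $C(2,P,1)$ is bounded by Theorem 2. For a fixed gain, $L=1$ retains the full degrees of freedom along every sequence $P\to\infty$ if and only if $a$ is irrational and $\mu(a)\le4$.

## VI. CONCLUSIONS

We determined the trade-off between generalized degrees of freedom and bounded leakage to a noiseless observer of the sum, for typical and for worst-case cross gains, with encoder randomness counted as leakage. For typical gains, one bit per user always suffices to retain the W-curve. It is necessary exactly when $\frac23\le\alpha<1$.

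The results are asymptotic in the power, and the converse uses the absence of noise at the eavesdropper. We have not determined the trade-off at finite power, for a noisy eavesdropper, or for more than two users.
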